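\documentclass[journal]{IEEEtran}
\usepackage{amsmath, amssymb, amsthm, mathtools, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\N}{\mathbb N}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\defeq}{\coloneqq}

\begin{document}

\title{Zero-Error Capacity of Duplication Channels with Arbitrary Repetition Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $q$-ary channel that inserts, after each substring of length $\ell$ of its input, a random number of copies of that substring, independently at different positions. Its zero-error capacity depends on the law of this number only through its support $K$, and has been known for special supports such as $K=\{0,1,\ldots,r\}$. We determine it for every $q\ge2$, every $\ell\ge1$, and every support, finite or infinite. Although every finite graph occurs inside the confusability graph of some such channel, a greedy choice of run lengths always achieves the capacity, and the resulting code is within a constant factor of the largest possible size at every block length. If $(q,\ell)\ne(2,1)$, the factor is less than $13$, and both conclusions hold even when the support depends on the substring being copied. If $(q,\ell)=(2,1)$, our factor depends on $K$, and we show that the greedy code can lose rate when the support depends on the symbol. For finite supports containing $0$, the capacity equation is given explicitly in terms of a Frobenius number and finitely many initial run lengths.
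\end{abstract}

\section{Introduction and Preliminaries}
\label{sec:intro}

\IEEEPARstart{D}{uplications} are among the few synchronization errors for which exact information-theoretic limits are known. They occur when a receiver reads a symbol more than once, and when a stored DNA molecule acquires tandem repeats. Kova\v{c}evi\'c \cite{kov19} found the zero-error capacity of the channel in which each substring of length $\ell$ receives between $0$ and $r$ copies, assuming that all of these $r+1$ values have positive probability.

That assumption is central to the solution. Under it, the possible output lengths of a run fill an interval of a residue class, and any code can be mapped injectively into the code built by choosing run lengths greedily. If the repetition law has gaps in its support, two run lengths may be distinguishable even though their outputs interleave. Filling in the gaps is safe but can be costly: for the binary channel with $\ell=1$ and support $\{0,2,7\}$ it gives $0.279$ bits per symbol, whereas the capacity turns out to be $0.696$. Moreover, the confusability graphs are then complicated enough to contain any finite graph, and the greedy code need not be a largest code.

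This paper shows that the greedy code nevertheless achieves the zero-error capacity for \emph{every} repetition law. The reason is that run lengths are not equally valuable. A longer run uses more of the block length, and we show that the run lengths excluded by one greedy choice are, taken together, never worth more than that choice.

The rest of this section defines the model and reviews earlier work. Section~\ref{sec:main} contains the main results. Section~\ref{sec:cw} treats constant-weight codes, and Section~\ref{sec:limits} shows that the restrictions in our statements about the greedy code cannot simply be dropped.

\subsection{The Channel Model}
\label{sec:model}

Let $\A_q\defeq\{0,\ldots,q-1\}$ with $q\ge2$, and $\N\defeq\{1,2,\ldots\}$. Fix $\ell\in\N$ and, for each $s\in\A_q^\ell$, a non-empty set $K_s\subseteq\{0,1,2,\ldots\}$. An input $\bx=x_1\cdots x_n$, $n\ge\ell$, has \emph{windows} $s_i\defeq x_{i-\ell+1}\cdots x_i$, $\ell\le i\le n$. The channel inserts $c_i$ copies of $s_i$ after $x_i$, where the $c_i$ are independent given $\bx$ and the law of $c_i$ has support $K_{s_i}$. The sets $K_s$ may be infinite and need not contain $0$.

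The channel is \emph{homogeneous} if all the $K_s$ equal a single set $K$; we then drop the subscript $s$ everywhere. The $(\ell,r)$-duplication channel of \cite{kov19} is the homogeneous channel with $K=\{0,\ldots,r\}$. The homogeneous channels with $\ell=1$ are exactly the sticky channels \cite{mitz}.

We use the standard description by differences \cite{dolecek,jain}. Let $i_1=\ell$, and let $i_2<\cdots<i_w$ be the positions $i>\ell$ at which $x_i\ne x_{i-\ell}$. These positions cut $\{\ell,\ldots,n\}$ into $w$ \emph{segments} of lengths $u_j\defeq i_{j+1}-i_j$, where $i_{w+1}\defeq n+1$. For $\ell=1$ the segments are the runs of $\bx$. For $j\ge2$ put $\sigma_j\defeq x_{i_j}-x_{i_j-\ell}\bmod q$. Strings correspond bijectively to tuples
\begin{equation}
(x_1\cdots x_\ell;\ \sigma_2,\ldots,\sigma_w;\ u_1,\ldots,u_w)
\label{eq:tuple}
\end{equation}
with $\sigma_j\ne0$ and $u_j\in\N$, and $|\bx|=\ell-1+\sum_j u_j$. The \emph{skeleton} of $\bx$ is the tuple \eqref{eq:tuple} with each $u_j$ reduced modulo $\ell$.

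The \emph{type} $t_j$ of the $j$th segment is its first window. If $R$ denotes cyclic rotation to the left, the windows of this segment are $t_j,Rt_j,\ldots,R^{u_j-1}t_j$, and $t_{j+1}$ is obtained by adding $\sigma_{j+1}$ to the last symbol of $R^{u_j}t_j$. Hence the skeleton determines all the types.

Carry out the insertions of the channel from right to left. Inserting $c$ copies of $s_i$ after $x_i$ inserts $c\ell$ zeros into the sequence of differences $x_i-x_{i-\ell}$ and changes none of the other differences. The channel therefore preserves the skeleton, and it turns a segment of type $s$ and length $u$ into one whose length lies in
\begin{equation}
\Lambda_s(u)\defeq\big\{u+\ell(c_0+\cdots+c_{u-1}) : c_i\in K_{R^is}\big\}.
\label{eq:Lambda}
\end{equation}
Every combination of such lengths for the different segments can occur. For example, if $q=3$ and $\ell=2$, the string $010121$ has segments of types $01,12$ and lengths $3,2$. Inserting two copies of the window $10$ gives $010\,\underline{10}\,\underline{10}\,121$, whose segment lengths are $7,2$.

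\subsection{Terminology and Conventions}

Two inputs are \emph{confusable} if they have a common output, and a \emph{zero-error code} is a set of pairwise non-confusable inputs \cite{shannon}. Write
\begin{equation}
u\sim_s v \iff \Lambda_s(u)\cap\Lambda_s(v)\ne\emptyset .
\end{equation}
This relation is reflexive and symmetric, and it implies $u\equiv v\pmod\ell$. We regard it as a graph on $\N$ and speak of its cliques and independent sets. By Section~\ref{sec:model}, two strings are confusable if and only if they have the same skeleton and their segment lengths satisfy $u_j\sim_{t_j}u'_j$ for every $j$.

As in \cite{kov19}, codewords may be shorter than the block length. Let $M(n)$ be the largest size of a zero-error code whose words have lengths between $\ell$ and $n$. The zero-error capacity is
\[
C_0\defeq\limsup_{n\to\infty}\tfrac1n\log M(n),
\]
with logarithms to base $2$. Our achievability results use words of length exactly $n$, so this convention does not affect $C_0$.

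We write $\varphi\defeq(1+\sqrt5)/2$. For $k\ge2$, $\theta_k$ is the root in $(0,1)$ of $\theta+\theta^k=1$. Thus $1/\varphi=\theta_2<\theta_3<\cdots$.

\subsection{Related Work and Main Results}

Jain, Farnoud, Schwartz, and Bruck \cite{jain} determined $C_0$ for $K=\{0,1,2,\ldots\}$. Kova\v{c}evi\'c \cite{kov19} did so for $K=\{0,\ldots,r\}$, and for these supports also found exactly optimal codes and the constant-weight capacity at all weights; see also the survey \cite{survey}. More recently, Kova\v{c}evi\'c \cite[Prop.~5]{kov26} treated sticky channels for which $S=1+K$ lies in $1+d\mathbb Z$ and contains every sum of $d+1$ of its elements. There the run lengths $1,\ldots,d$ are optimal. In each of these cases the run lengths split into cliques whose least elements are pairwise non-confusable, so that Shannon's adjacency-reducing mappings \cite{shannon} apply.

Related zero-error problems with an uncertain clock were studied in \cite{yeung,shaviv}. The vanishing-error capacity is now known for certain sticky channels \cite{kov26} and certain additive-noise variants \cite{bouette}. Models that mix several duplication lengths \cite{jain,kovshort,yu} are outside our scope.

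Our main result, Theorem~\ref{thm:cap}, determines $C_0$ for all homogeneous channels, and for all window-dependent channels with $(q,\ell)\ne(2,1)$. It contains the three zero-error capacity formulas just described. It follows from Theorem~\ref{thm:codes}, which shows for the same channels that the greedy code is optimal up to a constant factor at every block length. We also make the formula explicit for finite $K$ containing $0$ (Theorem~\ref{thm:explicit}), and find the constant-weight capacity of homogeneous channels on an interval of weights that includes the optimal one (Theorem~\ref{thm:cw}). The capacity in the one remaining case, $(q,\ell)=(2,1)$ with $K_0\ne K_1$, is not determined here. In that case the greedy code can be strictly suboptimal in rate (Proposition~\ref{prop:limits}).

The greedy construction is that of \cite{kov19}; see also \cite{yeung}. Our contribution is the converse. It uses fractional covers by cliques, a device that goes back to Shannon \cite{shannon}. The new point is that a tight cover exists whatever the support.

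\section{Error-Free Communication for Arbitrary Repetition Laws}
\label{sec:main}

We first construct the code and bound its distance from optimality. We then describe the decoder, derive the capacity, and evaluate it.

\subsection{Nearly Optimal Zero-Error Codes}

For each type $s$, scan $u=1,2,\ldots$ and put $u$ into the set $I_s$ unless $i\sim_s u$ for some smaller $i$ already in $I_s$. The set $I_s$ is independent and contains $1,\ldots,\ell$. Let $\G$ be the set of strings in which $u_j\in I_{t_j}$ for all $j$. Let $\G(n)$ consist of its words of length at most $n$, and let $N(n)$ be the number of its words of length exactly $n$.

\begin{theorem}
\label{thm:codes}
The set $\G$ is a zero-error code, so that $N(n)\le|\G(n)|\le M(n)$. Moreover, the following hold for all $n\ge\ell$.
\begin{itemize}
\item[(i)] If $q\ge3$, then for arbitrary sets $K_s$,
\[
M(n)\le\frac{q-1}{q-1-\varphi}\,N(n).
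\]
\item[(ii)] If $q=2$ and $\ell\ge2$, then $M(n)<13\,N(n)$ for arbitrary sets $K_s$.
\item[(iii)] Let $q=2$, $\ell=1$, and $K_0=K_1=K$. If $I=\{1\}$, then $M(n)=|\G(n)|=2n$. Otherwise $M(n)\le c_K N(n)$, where $c_K$ depends only on $K$.
\end{itemize}
\end{theorem}

The factor in (i) is less than $5.3$ for $q=3$ and less than $2.2$ for $q=4$, and it tends to $1$ as $q$ grows.

We first explain the idea. Let $\pi_s(u)$ be the least $i\in I_s$ with $i\sim_s u$. By construction $\pi_s(u)\le u$. Replacing every $u_j$ by $\pi_{t_j}(u_j)$ maps a string $\bx$ to a word $\pi(\bx)\in\G$ that has the same skeleton and is no longer than $\bx$. For $K=\{0,\ldots,r\}$ the fibers of $\pi$ are cliques, and this is the optimality proof of \cite{kov19}. In general a fiber may contain many codewords. We show that these codewords obey a Kraft-type inequality, so that there can be many of them only if the greedy word below them is short. Short greedy words are too few to matter.

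Put $D_s(i)\defeq\{\delta\in\N: i\sim_s i+\delta\}$. Call $\theta\in(0,1]$ \emph{admissible for $s$} if, for every $i\in\N$, the set $D_s(i)$ has a partition into non-empty parts $P$ such that each $i+P$ is a clique of $\sim_s$ and
\begin{equation}
\sum_P\theta^{\min P}\le1 .
\label{eq:adm}
\end{equation}
Call $\theta$ \emph{admissible} if it is admissible for every $s$. Any positive number smaller than an admissible one is admissible.

\begin{lemma}
\label{lem:kraft}
If $\theta$ is admissible and $\C$ is a zero-error code, then for every $\bg\in\G$,
\begin{equation}
\sum_{\bx\in\C:\ \pi(\bx)=\bg}\theta^{|\bx|-|\bg|}\le1 .
\label{eq:kraft}
\end{equation}
Consequently,
\begin{equation}
M(n)\le\sum_{j=0}^{n-\ell}\theta^{-j}N(n-j).
\label{eq:master}
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $\bg$ have segment lengths $g_1,\ldots,g_w$ and types $t_1,\ldots,t_w$. Independently for each $j$, choose a part $P$ of the partition of $D_{t_j}(g_j)$ with probability $\theta^{\min P}$, and choose $P=\emptyset$ with the remaining probability. This is possible by \eqref{eq:adm}. The random set
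\[
Q_j\defeq\{g_j\}\cup(g_j+P)
\]
is a clique. It always contains $g_j$, and for $\delta\in D_{t_j}(g_j)$ it contains $g_j+\delta$ with probability at least $\theta^\delta$.

The strings that have the skeleton of $\bg$ and segment lengths in $Q_1\times\cdots\times Q_w$ are pairwise confusable, so at most one of them belongs to $\C$. A string $\bx$ with $\pi(\bx)=\bg$ is among them with probability at least $\prod_j\theta^{u_j-g_j}=\theta^{|\bx|-|\bg|}$. Taking expectations gives \eqref{eq:kraft}.

If all words of $\C$ have length at most $n$, then $\pi(\C)\subseteq\G(n)$, and by \eqref{eq:kraft} at most $\theta^{-(n-|\bg|)}$ codewords are mapped to $\bg$. Summing over $\bg$ gives \eqref{eq:master}.
\end{IEEEproof}

For \eqref{eq:master} to be tight, $1/\theta$ should be smaller than the growth rate of $N(n)$. This is most delicate for $q=2$, $\ell=1$, where that growth rate can be arbitrarily close to $1$. Part (b) of the next lemma shows that a channel with few greedy words necessarily has large cliques.

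\begin{lemma}
\label{lem:adm}
(a) The number $2^{-1/\ell}$ is admissible.

(b) Let $\ell=1$. If $I_s=\{1\}$, then $1$ is admissible for $s$. Otherwise, let $k$ be the second smallest element of $I_s$. Then some $\theta>\theta_k$ is admissible for $s$.

In particular, $1/\varphi$ is admissible for every channel.
\end{lemma}

\begin{IEEEproof}
(a) All elements of $D_s(i)$ are multiples of $\ell$. With singleton parts, the sum in \eqref{eq:adm} is at most $\sum_{h\ge1}2^{-h}=1$.

(b) We omit the subscript $s$. Since $\ell=1$, we have $\Lambda(u+u')=\Lambda(u)+\Lambda(u')$, and hence
\begin{equation}
u\sim v\ \text{ and }\ u'\sim v'\ \Longrightarrow\ u+u'\sim v+v' .
\label{eq:add}
\end{equation}
In particular, $u\sim v$ implies $u+1\sim v+1$. If $I=\{1\}$, then $1\sim v$ for all $v$. So $\N$ is a clique, and one part suffices.

In the other cases it is enough to partition a superset of $D(i)$, because intersecting the parts with $D(i)$ and discarding empty ones cannot increase the sum in \eqref{eq:adm}. We bound that sum by one of finitely many continuous functions of $\theta$ that do not depend on $i$ and are strictly less than $1$ at $\theta_k$. The claim then follows by continuity.

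\emph{Case $k\ge3$.} We have $1\sim1+\delta$ for $0\le\delta\le k-2$. By \eqref{eq:add}, $u\sim u+\delta$ for $0\le\delta\le u(k-2)$. Since $2(k-2)\ge k-1$, any $k$ consecutive integers that are at least $2$ form a clique. Since $3(k-2)\ge k$, so do any $k+1$ consecutive integers that are at least $3$. Partition $\N$ into $\{1,\ldots,k\}$ followed by intervals of $k+1$ integers. The resulting sum is
\[
\theta+\frac{\theta^{k+1}}{1-\theta^{k+1}} .
\]
At $\theta=\theta_k$ the denominator exceeds $1-\theta_k^k=\theta_k$, so the sum is less than $\theta_k+\theta_k^k=1$.

\emph{Case $k=2$.} We use the identities
\[
\sum_{\delta\ge2}\theta_2^{\delta}=1,\qquad \sum_{h\ge0}\theta_2^{2h+1}=1 .
\]
If $1,2\notin D(i)$, take the singletons $\{\delta\}$, $\delta\ge3$. The sum at $\theta_2$ is $1-\theta_2^2$.

If $1\notin D(i)$ and $2\in D(i)$, then $i+2\sim i+4$. Take $\{2,4\}$ and the singletons $\{3\},\{5\},\{6\},\ldots$. The sum at $\theta_2$ is $1-\theta_2^4$.

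If $1\in D(i)$, let $m$ be the least integer with $m\sim m+1$. It does not depend on $i$, and $m\le i$. By \eqref{eq:add}, $u\sim u+1$ for $u\ge m$, and $u\sim u+2$ for $u\ge2m$. Take the pairs $\{1,2\},\ldots,\{2m-1,2m\}$ followed by intervals of three integers. The sum is
\[
\sum_{h=0}^{m-1}\theta^{2h+1}+\frac{\theta^{2m+1}}{1-\theta^3}
<\sum_{h\ge0}\theta^{2h+1},
\]
and the right-hand side equals $1$ at $\theta_2$. This proves (b).

The last assertion holds because $1/\varphi\le\theta_k$ for all $k$, and $1/\varphi<2^{-1/\ell}$ for $\ell\ge2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:codes}]
Two distinct words of $\G$ with the same skeleton differ in some segment length. They are non-confusable because each $I_s$ is independent.

(i) Appending $j$ segments of length $1$, each in $q-1$ ways, shows that $N(n)\ge(q-1)^jN(n-j)$. Substitute this into \eqref{eq:master} with $\theta=1/\varphi$ and sum the geometric series.

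(ii), (iii) If $q=2$, $\ell=1$, and $I=\{1\}$, then $N(n)=2$, and \eqref{eq:master} with $\theta=1$ gives the claim. Otherwise let $k=2$ in case (ii), and let $k$ be the second smallest element of $I$ in case (iii). In both cases $1,k\in I_s$ for every $s$.

Let $a_j$ be the number of compositions of $j$ into parts $1$ and $k$. Appending segments of these lengths shows that $N(n)\ge a_jN(n-j)$. We have $a_j=1$ for $0\le j<k$ and $a_j=a_{j-1}+a_{j-k}$ for $j\ge k$, so $a_j\ge\theta_k^{k-1-j}$ by induction. For any admissible $\theta>\theta_k$, \eqref{eq:master} now gives
\[
M(n)\le\frac{\theta_k^{1-k}}{1-\theta_k/\theta}\,N(n).
\]
In case (iii), such a $\theta$ is provided by Lemma~\ref{lem:adm}(b). In case (ii), Lemma~\ref{lem:adm}(a) allows $\theta=2^{-1/2}$, and the factor is $\varphi^2/(\varphi-\sqrt2)<13$.
\end{IEEEproof}

\begin{remark}[List decoding]
Let $(q,\ell)\ne(2,1)$, and let $\C$ be a code of block length $n$ in which no output can arise from more than $L$ codewords. With the singleton parts of Lemma~\ref{lem:adm}(a), each $Q_j$ has at most two elements, so all strings in the random product share an output. Hence \eqref{eq:kraft} holds for $\theta=2^{-1/\ell}$ with $L$ on the right. The estimates for $N(n-j)$ above give $|\C|\le L\max\{n,13\}N(n)$. For these channels, lists of subexponential size therefore do not increase the zero-error capacity.
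\end{remark}

\subsection{Decoding Algorithm}

The receiver writes its string in the form \eqref{eq:tuple}. This reveals the skeleton, and hence the types, of the transmitted word. For each received segment length $v_j$ it finds the $u\in I_{t_j}$ with $v_j\in\Lambda_{t_j}(u)$. This $u$ is unique because the sets $\Lambda_s(u)$, $u\in I_s$, are disjoint. If the sets $K_s$ are finite, the required table can be computed in advance from \eqref{eq:Lambda}, and decoding takes one pass over the output with one look-up per segment.

\subsection{Zero-Error Capacity}

Put
\begin{equation}
f_s(z)\defeq\sum_{u\in I_s}z^u .
\end{equation}
Let $T(z)$ be the matrix indexed by $\A_q^\ell$ whose $(s,s')$ entry is the sum of $z^u$ over those $u\in I_s$ for which $R^us$ and $s'$ differ in the last symbol and nowhere else.

\begin{theorem}
\label{thm:cap}
(a) For every $q\ge2$, $\ell\ge1$, and non-empty $K\subseteq\{0,1,2,\ldots\}$, the homogeneous channel has $C_0=-\log\rho$, where $\rho$ is the unique solution in $(0,1]$ of
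\begin{equation}
(q-1)\sum_{u\in I}\rho^u=1 .
\label{eq:cap}
\end{equation}
If $\rho<1$, then $M(n)=\Theta(\rho^{-n})$.

(b) If $(q,\ell)\ne(2,1)$, then for arbitrary sets $K_s$ we have $C_0=-\log\rho$, where $\rho$ is the unique $z\in(0,1)$ at which $T(z)$ has spectral radius $1$.
\end{theorem}

\begin{IEEEproof}
By Theorem~\ref{thm:codes}, it suffices to find the growth of $N(n)$.

(a) The function $(q-1)f$ increases continuously from $0$ to $(q-1)|I|\ge1$. So $\rho$ exists and is unique, and $\rho=1$ only if $q=2$ and $I=\{1\}$. In that case $M(n)=2n$ and $C_0=0$. Suppose that $\rho<1$. By \eqref{eq:tuple},
\[
\sum_nN(n)z^{n-\ell+1}=\frac{q^\ell}{q-1}\sum_{w\ge1}\big((q-1)f(z)\big)^w .
\]
Thus $(q-1)q^{-\ell}\rho^{n-\ell+1}N(n)$ is the probability that a random walk started at $0$, whose step equals $u\in I$ with probability $(q-1)\rho^u$, visits $n-\ell+1$. The step has finite mean and takes the value $1$ with positive probability. By the renewal theorem \cite[Ch.~XIII]{feller}, the probability of a visit tends to the reciprocal of the mean. Hence $N(n)=\Theta(\rho^{-n})$.

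(b) Row $s$ of $T(z)$ sums to $(q-1)f_s(z)$, and the rule for passing from $t_j$ to $t_{j+1}$ gives
\[
\sum_nN(n)z^{n-\ell+1}=\frac1{q-1}\sum_{w\ge1}\mathbf 1^{\mathsf T}T(z)^w\mathbf 1 .
\]
For $z\in(0,1)$ the matrix is non-negative, so this series converges exactly when its spectral radius $\lambda(z)$ is less than $1$. The row sums give
\[
(q-1)(z+\cdots+z^\ell)\le\lambda(z)\le\frac{(q-1)z}{1-z}.
\]
As $(q-1)\ell\ge2$, the continuous function $\lambda$ takes values on both sides of $1$. It is strictly increasing because $T(z')\ge(z'/z)T(z)$ entrywise for $z'>z$. So $\rho$ is well defined and is the radius of convergence of the series, which means that $\limsup N(n)^{1/n}=1/\rho$.
\end{IEEEproof}

The capacity formula, without the constant-factor bound, extends to other channels that act on runs. The next statement covers the additive-noise sticky channels of \cite{bouette}, for which $\Lambda(u)=u+Z$ with an arbitrary noise support $Z$. It also gives a second proof of \eqref{eq:cap} for $(q,\ell)=(2,1)$.

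\begin{proposition}
Suppose that a channel independently replaces each run of length $u$ by a run of the same symbol whose length has support $\Lambda(u)\subseteq\N$. Define $\sim$ and $I$ as before. If $q\ge3$, or if $u\sim v$ always implies $u+1\sim v+1$, then $C_0=-\log\rho$ with $\rho$ given by \eqref{eq:cap}.
\end{proposition}

\begin{IEEEproof}
The count of greedy words is unchanged. If $q\ge3$, Lemmas~\ref{lem:kraft} and \ref{lem:adm}(a) apply as they stand and give $M(n)\le nN(n)$.

Let $q=2$. By induction on $n$ we construct a random clique $Q^{(n)}\subseteq\{1,\ldots,n\}$ that contains each $u\le n$ with probability at least $\rho^u$. Put $Q^{(0)}=\emptyset$. For $n\ge1$, choose $i\in I$ with probability $\rho^i$, as \eqref{eq:cap} permits. If $i>n$, put $Q^{(n)}=\emptyset$. Otherwise take an independent copy of $Q^{(n-i)}$ and put
\[
Q^{(n)}\defeq\{i\}\cup\big(i+(Q^{(n-i)}\cap D(i))\big).
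\]
This is a clique by the hypothesis on $\sim$. It contains a given $u\le n$ with probability at least $\rho^{\pi(u)}\rho^{u-\pi(u)}=\rho^u$.

As in Lemma~\ref{lem:kraft}, products of independent copies of $Q^{(n)}$ show that the codewords with any one skeleton satisfy $\sum\rho^{|\bx|}\le1$. There are $2n$ skeletons, so $M(n)\le2n\rho^{-n}$.
\end{IEEEproof}

\subsection{Explicit Form and Numerical Values of the Capacity}

Consider a homogeneous channel with $K$ finite, $0\in K$, and $K\ne\{0\}$. Put $A\defeq\{\ell c:c\in K\}$ and
\[
m\defeq\max A,\quad b\defeq m+1,\quad d\defeq\gcd A,\quad r\defeq m/d .
\]
Let $A'\defeq\{m-a:a\in A\}$, and let $\Gamma$ be the set of finite sums of elements of $A\cup A'$. Let $F$ be the largest multiple of $d$ outside $\Gamma$, that is, its Frobenius number. If $\Gamma$ contains all non-negative multiples of $d$, then $F=-d$.

\begin{theorem}
\label{thm:explicit}
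For such a channel and $1\le i\le d$, let $e_i$ be the least element of $I$ with $e_i\ge2r-2$ and $e_i\equiv i\pmod d$. Then the series in \eqref{eq:cap} is
\begin{equation}
f(z)=\sum_{\substack{u\in I\\ u<2r-2}}z^u+\sum_{i=1}^d\sum_{j\ge0}z^{\,e_ib^j-F(b^j-1)/m}.
\label{eq:explicit}
\end{equation}
\end{theorem}

The first half of the proof is a version of the known structure theory of iterated sumsets \cite{nathanson,granville}, with the usual zero-sum argument. In factorization theory, relations such as $\sim$ are studied under the name of unions of sets of lengths \cite{freeze}.

\begin{IEEEproof}
Among any $r$ multiples of $d$, some non-empty subfamily has a sum divisible by $m$. Replacing such subfamilies by copies of $m$, we can write every element of $\Gamma$ as
\begin{equation}
jm+(\text{at most $r-1$ elements of }A\cup A'),\quad j\ge0 .
\label{eq:rep}
\end{equation}
The set $\Gamma$ meets every class modulo $m$ that consists of multiples of $d$. By \eqref{eq:rep}, it meets each in an element not exceeding $(r-1)m$. Hence $F<(r-1)m$.

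The elements of $\Lambda(v)$ are $v$ plus a sum of $v$ elements of $A$. Those of $\Lambda(u)$ are $bu$ minus a sum of $u$ elements of $A'$. So $u\sim v$ if and only if $bu-v$ is a sum of $u$ elements of $A'$ and $v$ elements of $A$. In particular, $u\sim v$ implies $v\le bu$ and $v\equiv u\pmod d$. It follows that $I$ is infinite in every class modulo $d$, so the $e_i$ exist. We claim that
\begin{equation}
u\sim v\iff bu-v\in\Gamma\qquad(r-1\le u<v).
\label{eq:crit}
\end{equation}
Necessity has just been shown. For sufficiency, write $bu-v$ in the form \eqref{eq:rep}. Since $bu-v<mu$, we have $j<u$. Place each of the at most $r-1\le u$ other terms in one of the $u$ places for $A'$ or the $v$ places for $A$, as appropriate. At least $v>j$ places remain. Fill them with $j$ copies of $m$ and with zeros, both of which lie in $A\cap A'$. This proves \eqref{eq:crit}.

Now let $u\in I$ with $u\ge2r-2$, and put $v\defeq bu-F$. We show that $v$ is the next element of $I$ in the class of $u$ modulo $d$. Since $mu>2F$ and $mu>0$, we have $v-u=mu-F>\max\{F,0\}$. By \eqref{eq:crit}, every member of the class strictly between $u$ and $v$ is adjacent to $u$, while $v$ is not. It remains to show that $bu'<v$ for every $u'\in I$ in this class with $u'<u$. If $u'\ge r-1$, then $u'\not\sim u$ and \eqref{eq:crit} give $bu'\le u+F<v$. If $u'<r-1$, then $b(u-u')>(r-1)m>F$, and again $bu'<v$. Hence $v\in I$. Iterating $u\mapsto bu-F$ from each $e_i$ gives \eqref{eq:explicit}.
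\end{IEEEproof}

For $K=\{0,\ldots,r\}$ we have $d=\ell$ and $F=-\ell$. Here $\Lambda(u)=\{u,u+\ell,\ldots,bu\}$, so the recursion holds from $u=1,\ldots,\ell$ onward. It produces the exponents $((ri+1)(r\ell+1)^j-1)/r$ of \cite{kov19}.

For an example with gaps, let $\ell=1$ and $K=\{0,2,5\}$, so that $b=6$ and $F=1$. The set $\Lambda(1)=\{1,3,6\}$ meets $\Lambda(2)$, $\Lambda(3)$, and $\Lambda(4)$, but not $\Lambda(5)$. By \eqref{eq:crit}, the element of $I$ after $5$ is $29$. The capacity equation is therefore
\[
(q-1)\sum_{j\ge0}\rho^{(4\cdot6^j+1)/5}=1 .
\]
Table~\ref{tab:values} compares several supports.

\begin{table}[t]
\centering
\caption{Zero-error capacity for $q=2$ and $\ell=1$}
\label{tab:values}
\begin{tabular}{llc}
\hline
$K$ & $I$ & $C_0$ (bits)\\
\hline
$\{0,1\}$ & $1,3,7,15,\ldots$ & $0.602$\\
$\{0,1,\ldots,5\}$ & $1,7,43,259,\ldots$ & $0.328$\\
$\{0,2,5\}$ & $1,5,29,173,\ldots$ & $0.406$\\
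$\{0,1,\ldots,7\}$ & $1,9,73,585,\ldots$ & $0.279$\\
$\{0,2,7\}$ & $1,2,13,101,\ldots$ & $0.696$\\
$\{1,2\}$ & $1,2,4,7,11,17,\ldots$ & $0.829$\\
\hline
\end{tabular}
\end{table}

\section{Constant-Weight Codes}
\label{sec:cw}

The \emph{weight} of a string is its number of segments. It plays the role of the Hamming weight in the equivalent $0$-insertion channel of \cite{kov19}, where fixing it lets the receiver separate consecutive codewords. For $\omega\in(0,1)$, define $C_0(\omega)$ in the same way as $C_0$, using only words of weight $\lfloor\omega n\rfloor$.

Consider a homogeneous channel with $I\ne\{1\}$. (If $I=\{1\}$, only the skeleton carries information.) For $z\in(0,1)$, let $\mu(z)\defeq zf'(z)/f(z)$ be the mean of the distribution $z^u/f(z)$ on $I$. Its variance is $z\mu'(z)>0$, so $\mu$ is strictly increasing, and $\mu(z)\to1$ as $z\to0$.

\begin{theorem}
\label{thm:cw}
For such a channel, let $\omega^*\defeq1/\mu(\rho)$. There is an $\omega_0<\omega^*$ such that, for every $\omega\in[\omega_0,1)$,
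\begin{equation}
C_0(\omega)=\omega\log\big((q-1)f(z)\big)-\log z,
\label{eq:cw}
\end{equation}
where $z$ is the solution of $\mu(z)=1/\omega$. This rate is achieved by the greedy words of the given weight. In particular, $C_0(\omega^*)=C_0$.
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:cap}, $\rho\le1/2$ if $q\ge3$, and $\rho\le\theta_k$ if $q=2$, where $k$ is the second smallest element of $I$. Note that $k=2$ when $\ell\ge2$. So Lemma~\ref{lem:adm} provides an admissible $\theta\in(\rho,1)$. Put $\omega_0\defeq1/\mu(\theta)$. For $\omega\ge\omega_0$ we have $z\le\theta$, so $z$ is admissible.

Let $\C$ be a zero-error code of block length $n$ and weight $w=\lfloor\omega n\rfloor$. Multiply \eqref{eq:kraft}, taken at $z$, by $z^{|\bg|}$, and sum over the greedy words of weight $w$. This gives
\begin{equation}
|\C|z^n\le q^\ell z^{\ell-1}(q-1)^{w-1}f(z)^w,
\label{eq:cwupper}
\end{equation}
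which is the upper bound in \eqref{eq:cw}.

For the lower bound, draw $u_1,\ldots,u_w$ independently with law $z^u/f(z)$. Their sum has mean $n+O(1)$. By the central limit theorem, the event
\[
n-\sqrt n\le\ell-1+\textstyle\sum_ju_j\le n
\]
has probability bounded away from $0$ for large $n$. Each tuple in this event has probability at most $z^{n-\sqrt n-\ell+1}f(z)^{-w}$, so there are at least $f(z)^wz^{-n}2^{-O(\sqrt n)}$ such tuples. Each yields $q^\ell(q-1)^{w-1}$ words of $\G(n)$. This proves \eqref{eq:cw}, and $z=\rho$ gives the last assertion.
\end{IEEEproof}

\section{Limitations of the Greedy Code}
\label{sec:limits}

In this section $\ell=1$. We show that on a finite range of run lengths, the relation $\sim$ is constrained by nothing beyond reflexivity, symmetry, and \eqref{eq:add}. The statement is in the spirit of realization theorems for sets of lengths in numerical monoids \cite{geroldinger}.

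\begin{lemma}
\label{lem:real}
Let $1\le u_j<v_j\le L$ for $j=1,\ldots,p$, and let $E$ be the set of finite sums of the pairs $(1,1)$, $(u_j,v_j)$, and $(v_j,u_j)$. There is a finite $K$ containing $0$ such that, for all $u,v\in\{1,\ldots,L\}$, $u\sim v$ if and only if $(u,v)\in E$.
\end{lemma}

\begin{IEEEproof}
Fix an integer $B>2L^2$. Let $S$ consist of $1$ and the numbers
\begin{gather*}
\alpha_j=v_jB^{2j}+B^{2j-1},\qquad \beta_j=u_jB^{2j},\\
\gamma_j=u_jB^{2j}+u_jB^{2j-1},
\end{gather*}
and put $K=S-1$. Then $\Lambda(u)$ is the set of sums of $u$ elements of $S$. Since $u_j\alpha_j=(v_j-1)\beta_j+\gamma_j$, we have $u_j\sim v_j$. By \eqref{eq:add}, $u\sim v$ for all $(u,v)\in E$.

Conversely, suppose that a sum of $u$ elements of $S$ equals a sum of $v$ elements, where $u,v\le L$. Let $y(a)$ be the multiplicity of $a\in S$ in the second sum minus its multiplicity in the first. Expand $\sum_a y(a)a=0$ in powers of $B$. Every coefficient has absolute value at most $2L^2<B$, so all of them vanish. Thus $y(1)=0$ and
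\[
\big(y(\alpha_j),y(\beta_j),y(\gamma_j)\big)=y(\gamma_j)\,(-u_j,\,v_j-1,\,1).
\]
The terms common to the two sums contribute a multiple of $(1,1)$ to $(u,v)$. The remaining terms with index $j$ contribute $|y(\gamma_j)|$ times $(u_j,v_j)$ or $(v_j,u_j)$. Hence $(u,v)\in E$.
\end{IEEEproof}

\begin{proposition}
\label{prop:limits}
Every finite graph is an induced subgraph of $\sim$ for some finite $K$ containing $0$. Moreover, there is a finite $K^*$ containing $0$ with the following properties.
\begin{itemize}
\item[(a)] For every $q$, the homogeneous channel with support $K^*$ has $\liminf_n M(n)/|\G(n)|>1$.
\item[(b)] For the same channel and some $\omega\in(0,1)$, the greedy words of weight $\lfloor\omega n\rfloor$ do not achieve $C_0(\omega)$.
\item[(c)] For the binary channel with $K_0=K^*$ and $K_1=\{0,\ldots,30\}$, the greedy code does not achieve $C_0$.
\end{itemize}
\end{proposition}

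\begin{IEEEproof}
Given a graph on $\{0,\ldots,h-1\}$, represent vertex $i$ by $2^h+2^i$, and apply Lemma~\ref{lem:real} to its edges with $L=2^{h+1}$. A pair in $E$ with both entries below $L$ uses at most one generator other than $(1,1)$. The difference $2^j-2^i$, $i\ne j$, determines $i$ and $j$. So the graph induced on the representatives is the given one.

To obtain $K^*$, apply the lemma with $L=19$ to the pairs
\[
(2,3),\ (1,4),\ (1,6),\ (1,8),\ \ldots,\ (1,18).
\]
Then $1$ is not adjacent to $2$, $3$, or $5$. The only generators that could appear in a representation of $(3,5)$ are $(1,1)$, $(1,4)$, $(2,3)$, and $(3,2)$. Their sums with first entry $3$ have second entry in $\{2,3,4,6,7,9,12\}$. So $\{1,3,5\}$ is independent. On the other hand, $1\sim4,6,\ldots,18$ and $2\sim3,5,\ldots,19$, so $1$ and $2$ are the only elements of $I$ below $20$. Put $\tilde f(z)\defeq z+z^3+z^5$. At $z=3/4$,
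\begin{equation}
f(z)\le z+z^2+4z^{20}<1.326,\qquad \tilde f(z)>1.409 .
\label{eq:num}
\end{equation}

(a) For each $\bg\in\G$ of length $n-5$ and each symbol $a$ different from its last symbol, replace the word $\bg a^2$ of $\G(n)$ by the two words $\bg a^3$ and $\bg a^5$. All runs but the last still have lengths in $I$. Words that differ only in the length of the last run have those lengths in one independent set, either $I$ or $\{1,3,5\}$. So the new code is zero-error, and
\[
M(n)\ge|\G(n)|+(q-1)N(n-5).
\]
Both terms are $\Theta(\rho^{-n})$ by the proof of Theorem~\ref{thm:cap}.

(b) Let $z=3/4$ and $\omega=\tilde f(z)/(z\tilde f'(z))$. The lower-bound argument of Theorem~\ref{thm:cw}, applied to $\{1,3,5\}$, gives
\[
C_0(\omega)\ge\omega\log\big((q-1)\tilde f(z)\big)-\log z .
\]
For subcodes of $\G$, the bound \eqref{eq:cwupper} holds without any admissibility assumption. Their rate is thus at most the same expression with $f$ in place of $\tilde f$, which is strictly smaller by \eqref{eq:num}.

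(c) Suppose that the permitted run lengths of $0$ and of $1$ have generating functions $f_0$ and $f_1$. The generating function of the permitted binary strings is then $(f_0+f_1+2f_0f_1)\sum_{j\ge0}(f_0f_1)^j$, which converges exactly when $f_0f_1<1$. For the greedy code at $z=3/4$ we have $f_1(z)\le z+4z^{32}<0.751$, so $f_0(z)f_1(z)<1$ by \eqref{eq:num}. Its rate is therefore at most $\log(4/3)$. Now take the strings whose runs of $0$ have lengths in $\{1,3,5\}$ and whose runs of $1$ have length $1$. They form a zero-error code, and $z\tilde f(z)>1$ at $z=3/4$. The rate of this code exceeds $\log(4/3)$.
\end{IEEEproof}

Thus the exact optimality of the greedy code, and its optimality at every weight, both proved in \cite{kov19} for $K=\{0,\ldots,r\}$, fail for general supports. Its optimality in rate, and in size up to a constant factor, holds for every homogeneous channel.

\end{document}
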